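# On the Best Universal Rate with Networked Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In networked data, each training example is an edge of a graph whose vertices carry i.i.d. features. Fast learning rates are known in this setting under arbitrary label noise, for hypothesis sets of finite VC dimension or small entropy. We determine how far they extend. A hypothesis set is learnable from all pairs exactly when its slices have bounded VC dimension $d$. We show that the worst minimax excess risk among such sets is $\Theta(\frac dn\log\frac nd)$ on the complete graph with $n$ vertices. For fixed $d$, it is $\Theta(\log m/\sqrt m)$ on every regular graph with $m$ edges. The main result is the lower bound, which holds for every learner, even if the feature distribution is known and the Bayes rule lies in the hypothesis set. Its proof hides logarithmically many nested scales of signal in a background of the opposite sign.

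## 1 Introduction

*"Where does a wise man hide a leaf?"* asks Chesterton's Father Brown. The answer is a forest, and if there is none, he grows one. In this paper we grow one out of label noise, in order to find the limits of learning from networked data.

In the problem known as CLANET, the vertices of a data graph $G$ have i.i.d. features, and every edge has a binary label whose distribution depends on its two ends. For the complete graph and a VC class, Biau and Bleakley (2006) proved an excess risk of order $n^{-1/2}$. Papa, Bellet, and Clémençon (2016) improved this to $\log n/n$. Their rate is *universal*: it needs no condition on the noise.

Wang, Wang, Liu, and Pu (2018) carried universal rates over to general graphs, by weighting empirical risk minimization (ERM) with a fractional matching $\mathbf w$. For a finite hypothesis set, their bound is twice the approximation error plus

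$$O\left(\frac{1+\|\mathbf w\|_2}{\|\mathbf w\|_1}\right).\tag{1}$$

For an entropy exponent $\beta<1$, the $1$ in the numerator becomes $\|\mathbf w\|_1^{\beta/(1+\beta)}$. Their analysis stops before $\beta=1$.

These results leave out many learnable hypothesis sets. Learnability from all pairs is characterized by the *slice dimension*, which can be $1$ when the VC dimension is infinite (Livni and Mansour 2019; Coregliano and Malliaris 2024, 2025). We ask whether (1) extends to every set of finite slice dimension. It does so at the cost of exactly one logarithm. Specifically, we

- construct a hypothesis set of slice dimension at most $d$ on which every learner has excess risk $\Omega(\frac d{\sqrt m}\log\frac m{d^2})$, for every large regular data graph;
- show that ERM attains this rate on complete graphs, for every set of slice dimension $d$;
- show that on any graph, weighted ERM over a suitable net attains (1) up to a factor $O(d^{3/2}\log m)$.

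| Hypothesis set | Earlier work | This paper |
|---|---|---|
| Finite VC dimension | $O(\log n/n)$ (Papa et al.) | $O(1/n)$ |
| Finite slice dimension | $\tilde O(n^{-1/2})$ (Livni and Mansour; Coregliano and Malliaris) | $\Theta(\log n/n)$ in the worst case |

*Table 1: Excess risk on the complete graph when the Bayes rule is in the hypothesis set.*

## 2 Intuitions

The fast rates of Clémençon, Lugosi, and Vayatis (2008), Papa et al. (2016) and Wang et al. (2018) rest on Hoeffding's decomposition and on the entropy of the whole hypothesis set. The work on slice dimension rests on uniform convergence, which cannot give rates below $n^{-1/2}$. Holzman, Moran, and Shlimovich (2026) study related uniform laws on product spaces. We know of no earlier lower bound for noisy CLANET that matches a logarithmic fast rate. Three informal observations explain our approach.

**Scales.** Cut the feature square into $q\times q$ cells and label one cell in each row and column positive. A bias of order $q/\sqrt m$ is barely visible in one cell, and missing the $q$ positive cells costs about $1/\sqrt m$, whatever $q$ is. Tuning the bias at a single scale gains only a factor $\sqrt{\log q}$. To gain a full logarithm, we make the learner fail at logarithmically many scales at once.

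**Hiding.** Independent choices at different scales would make the slice dimension unbounded, so we nest the fine cells inside the coarse ones. But then the fine signal reveals the coarse choices. We conceal it with negative decoys. For one cell this is moment matching (Lepski, Nemirovski, and Spokoiny 1999; Cai and Low 2011). The difficulty is that each cell leaves a constant error, and the number of cells grows exponentially with the depth. Our induction cancels these errors as they move up the tree.

**Telescoping.** A single slice has entropy $O(d\log n)$ in total. All scales share this budget, which is why no more than one logarithm can be lost.

## 3 Preliminaries

### 3.1 Problem Statement

The data graph $G$ has $n$ vertices, none isolated, $m$ edges and maximum degree $\Delta$. The features $X_i\in\mathcal X$ are i.i.d. with law $\mu$. Given the features, the edge labels $Y_{ij}$ are independent Bernoulli variables with means $\eta(X_i,X_j)$. The function $\eta$ and all hypotheses $r:\mathcal X^2\to\{0,1\}$ are symmetric. Hypothesis sets are taken to be countable, to avoid questions of measurability.

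Put $P=\mu\otimes\mu$ and $\theta=2\eta-1$. The Bayes rule is $r^*=\mathbf 1_{\theta\ge0}$, and the excess risk of $r$ is

$$\Lambda(r)=Pg_r,\qquad g_r=|\theta|\,\mathbf 1_{r\ne r^*}.$$

A learner may be randomized and may output any classifier. The letters $c,C$ denote positive absolute constants.

**Definition 1 (slice dimension).** The slice dimension of $R$ is the supremum over $x\in\mathcal X$ of the VC dimension of $\{r(x,\cdot):r\in R\}$.

This is the graph VC dimension of Livni and Mansour and the $\mathrm{VCN}_2$ dimension of Coregliano and Malliaris.

### 3.2 Weighted ERM

A fractional matching $\mathbf w\neq0$ gives the edges nonnegative weights whose sum at each vertex is at most $1$. For a probability vector $\mathbf p$ on the edges, write

$$P_{\mathbf p}g=\sum_{ij\in E}p_{ij}\,g(X_i,X_j).$$

The *load* of vertex $i$ is $\sum_jp_{ij}$. Weighted ERM minimizes $\sum p_{ij}\mathbf 1[r(X_i,X_j)\ne Y_{ij}]$.

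## 4 Universal Lower Bounds

### 4.1 The Hypothesis Set

Let $\mu$ be uniform on $\mathcal X=[0,2d)$. The $d^2$ unit squares that tile $[0,d)\times[d,2d)$ are the *roots*, or *blocks* of depth $0$.

Cut each block into $8\times8$ equal squares. For $t\in\{0,\dots,7\}$, its *diagonal* $t$ consists of the eight squares $(i,j)$ with $j-i\equiv t\pmod 8$. The union of diagonal $0$ is the *core* of the block. The other $56$ squares are its *children*, and are blocks of the next depth. Distinct blocks have disjoint cores.

Call a finite set of blocks *admissible* if it contains the parent of each of its non-root members, and if the members with a common parent lie on one diagonal. The corresponding hypothesis equals $1$ exactly on the cores of the members and on their mirror images. Let $R_d$ be the set of these hypotheses.

The slice dimension of $R_d$ is at most $d$. To see this, fix an axis-parallel line and a root. The members of an admissible set that lie in this root and meet the line form a chain. Take two points of the line in the cores of $B$ and $B'$. If $B'\subseteq B$, label $1$ at the second point forces label $1$ at the first. If the blocks are disjoint, the labels cannot both be $1$. So a shattered subset of the line has at most one point in each root, and the line meets $d$ roots or mirrored roots.

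### 4.2 Lower Bounds

Let $n_G=\min(\sqrt m,\,m/\Delta)$.

**Theorem 1 (lower bounds).** Suppose $n_G\ge2^{14}d$. For every learner there is an $\eta$ whose Bayes rule belongs to $R_d$ and for which, with uniform features,

$$\mathbb E\Lambda(\hat r)\ge c\,\frac d{\sqrt m}\log\frac{n_G}d .$$

*Remark.* Fixing an admissible set down to depth $k$ determines its hypothesis outside a set of measure at most $8^{-k}$, and there are at most $\exp(Cd^28^k)$ ways to do so. Hence $R_d$ has $L_1(P)$ bracketing entropy $O(d^2/\epsilon)$. In this sense the logarithm already appears at $\beta=1$.

We first study an idealized experiment. Fix a depth $K$, integers $m_0,\dots,m_K\ge1$ and $\alpha\in(0,1/3]$. Every block of depth $k\le K$ receives a *level* $u\in[-3,-1]\cup\{1\}$. Its core emits $m_k$ independent signs with mean $u\alpha/\sqrt{m_k}$, and $Q_{k,u}$ denotes their joint law.

A *decoy law* on a set of cores is a mixture of product laws in which all levels lie in $[-3,-1]$. A law *on a block* covers the cores of that block and of its descendants down to depth $K$. We write $\|\cdot\|$ for the $\ell_1$ norm of measures, which is multiplicative under tensor products.

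Given decoy laws $D_k^-$ on a block of depth $k$, define $A_K=Q_{K,1}$ and, for $k<K$,

$$A_{k,t}=Q_{k,1}\otimes\bigotimes_{\text{children on diagonal }t}A_{k+1}\ \otimes\bigotimes_{\text{other children}}D^-_{k+1},\qquad A_k=\frac17\sum_{t=1}^7A_{k,t}.\tag{2}$$

**Lemma 1 (hiding).** There is an absolute constant $\alpha>0$ such that, for all $K$ and $m_0,\dots,m_K$, the decoy laws can be chosen with $\|A_k-D_k^-\|\le1/16$ for every $k$.

The point is that $\alpha$ does not depend on $K$. The proof is in Appendix A. Since $A_{k,t}$ and $A_{k,t'}$ differ in at most $16$ factors, the lemma gives

$$\|A_{k,t}-A_{k,t'}\|\le1.\tag{3}$$

*Proof of Theorem 1.* We identify each core with its union with its mirror image. A core of depth $k$ then has probability $\pi_k=(4d\,8^k)^{-2}$. Set

$$K=\left\lfloor\log_{512}\frac{n_G}{24d}\right\rfloor\ge1,\qquad m_k=\lceil2m\pi_k\rceil,\qquad x=\frac{4d\,8^K}{n_G}\le1 .$$

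For $k\le K$ we have $m\pi_k\ge x^{-2}\ge1$, so $m_k\le3m\pi_k$.

*The prior.* Give every root level $1$. Independently, every block of level $1$ and depth $k<K$ draws $t$ uniformly from $\{1,\dots,7\}$ and gives level $1$ to its children on diagonal $t$. It fills each other child independently with levels drawn from a mixing distribution of $D^-_{k+1}$. Put $\theta=u\alpha/\sqrt{m_k}$ on a core of depth $k\le K$ and level $u$, and $\theta=-1$ elsewhere. The Bayes rule is in $R_d$, and exactly $d^28^k$ blocks of depth $k$ have level $1$.

*Sample sizes.* Every slice of a core of depth $k$ has measure at most $\sqrt{\pi_k}$. The number of edges falling in this core therefore has mean $m\pi_k$ and variance at most $m\pi_k+2m\Delta\pi_k^{3/2}$. By Chebyshev's inequality, it exceeds $m_k$ with probability at most $x^2+2x\le3x$.

Call a root *good* if none of its cores of depth $k\le K$ receives more than $m_k$ edges. A root has at most $64^K$ such cores, and $3x\cdot64^K\le1/2$. So each root is good with probability at least $1/2$. This event depends only on the features.

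*Errors.* Fix a block $B$ of depth $k<K$. Condition on features that make its root good, on $B$ having level $1$, and on all labels outside $B$. The diagonal $t$ drawn by $B$ remains uniform. Given $t$, the random labels inside $B$ follow a fixed marginal of $A_{k,t}$.

Let $z$ be in the core of a child on diagonal $t$, and let $t'\ne t$. The Bayes label of $z$ is $1$ under $t$ and $0$ under $t'$. By (3),

$$\Pr\nolimits_t[\hat r(z)=0]+\Pr\nolimits_{t'}[\hat r(z)=1]\ge1/2 .$$

Thus $\hat r(z)\neq r^*(z)$ with conditional probability at least $1/14$. Also $|\theta(z)|\ge\alpha/\sqrt{m_{k+1}}$ always. Summing over the disjoint cores, the excess risk averaged over the prior is at least

$$\sum_{k=0}^{K-1}d^28^k\cdot\frac12\cdot\frac{56}{14}\cdot\frac{\alpha\,\pi_{k+1}}{\sqrt{3m\pi_{k+1}}}=\frac{\alpha dK}{16\sqrt{3m}} .$$

Finally, $K\ge c\log(n_G/d)$. ∎

## 5 Matching Risk Bounds

**Theorem 2 (risk bounds).** Let $R$ have slice dimension at most $d\ge1$, and let $\mu,\eta$ be arbitrary.

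(a) If $n\ge d$, equally weighted ERM over $R$ satisfies

$$\mathbb E\Lambda(\hat r)\le2\inf_R\Lambda+C\,\frac{nd}m\log\frac{en}d .$$

(b) For every fractional matching $\mathbf w$ there is a learner with values in $R$, not depending on $\mu$ or $\eta$, such that

$$\mathbb E\Lambda(\hat r)\le2\inf_R\Lambda+C\,\frac{d+d^{3/2}\|\mathbf w\|_2}{\|\mathbf w\|_1}\log(2m).$$

Let $\mathfrak M(G,d)$ be the supremum, over sets $R$ of slice dimension at most $d$, of the minimax expected excess risk over distributions with $r^*\in R$. Theorems 1 and 2, with $w_{ij}=1/\Delta$ in part (b), give the following.

**Corollary 1 (minimax rates).** For $n\ge2^{15}d$,

$$\mathfrak M(K_n,d)=\Theta\left(\frac dn\log\frac nd\right).$$

If $m\ge2^{29}d^2$ and $\Delta\le\sqrt{2m}$, the latter being true of every regular graph, then

$$c\,\frac d{\sqrt m}\log\frac m{d^2}\le\mathfrak M(G,d)\le C\,\frac{d^{3/2}}{\sqrt m}\log m .$$

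Theorem 2 uses three lemmas, proved in Appendix B. A *grid* of side $s$ is the product of two independent samples of size $s$ from $\mu$, and $P_s$ is its empirical measure. Below, $\varphi:\mathcal X^2\to[0,1]$ is any fixed symmetric function.

**Lemma 2 (grids).** Let $\mathcal F$ have slice dimension at most $d$.

1. $\mathbb E\sup_{f\in\mathcal F}(P-4P_s)(\varphi f)\le C\frac ds\log(e+sP\varphi/d)$.
2. Let $f_1\in\mathcal F$ be random, possibly dependent on the grid, with $\mathbb EP_s(\varphi f_1)\le\zeta$. If $f_2,f_3$ are independent copies of $f_1$, then $\mathbb EP(\varphi\operatorname{maj}(f_1,f_2,f_3))\le C(d/s+\zeta)$.
3. Let $F\in\mathcal F$ be random and independent of the grid. Let $F'$ be a conditionally independent copy of $F$, given the grid and the values of $F$ on it. Then $\mathbb EP(F\ne F')\le Cd/s$.
4. For $0<\epsilon\le1$, every $\epsilon$-separated subset of $\mathcal F$ in $L_1(P)$ has log-cardinality at most $Cd^2\epsilon^{-1}\log(2/\epsilon)$.

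From now on, $\mathbf p$ has entries at most $\rho$ and loads at most $a$. We assume $n\ge d$ and put $\ell=d\log(en/d)$.

**Lemma 3 (relative deviations).** If $\mathcal F$ has slice dimension at most $10d$, then

$$\mathbb E\sup_{g\in\varphi\mathcal F}\left(|P_{\mathbf p}g-Pg|-\tfrac13Pg\right)_+\le C\ell\left(a+\rho\min\{n,\log(2|\mathcal F|)\}\right).$$

**Lemma 4 (noise).** Fix the features, and let $z_e$ be the feature pair of edge $e$. Suppose that $\mathcal N$ has slice dimension at most $d$ and induces at most $e^H$ patterns on the points $z_e$. Suppose also that, for some $\zeta\in(0,1]$,

$$P_{\mathbf p}(r\ne r')\le2P(r\ne r')+\zeta\qquad\text{for all }r,r'\in\mathcal N.$$

If the $\xi_e$ are independent and centered, each with values in an interval of length $2$, then

$$\mathbb E\sup_{r\in\mathcal N}\sum_ep_e\xi_er(z_e)\le C\sqrt\rho\left(d\log\frac2\zeta+\sqrt{\zeta H}\right).$$

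*Proof of Theorem 2.* Let $\hat r$ be a weighted ERM over a fixed $\mathcal N\subseteq R$. Put $\xi_e=2Y_e-1-\theta(z_e)$. Up to a term free of $r$, the weighted empirical risk is $P_{\mathbf p}g_r-\sum_ep_e\xi_er(z_e)$. Hence

$$\mathbb EP_{\mathbf p}g_{\hat r}\le\inf_{\mathcal N}\Lambda+\mathbb E\sup_{r\in\mathcal N}\sum_ep_e\xi_er(z_e).$$

Let $\zeta_0=\ell(a+\rho\min\{n,\log(2|\mathcal N|)\})$. Since $a\ge2/n$, we have $\zeta_0\ge2d/n$. Lemma 3 with $\varphi=|\theta|$ gives $\frac23\mathbb E\Lambda(\hat r)\le\mathbb EP_{\mathbf p}g_{\hat r}+C\zeta_0$.

By Sauer's lemma, the indicators $\mathbf 1_{r\ne r'}$ have slice dimension at most $10d$. By Lemma 3, the hypothesis of Lemma 4 thus holds with a random $\zeta\ge\min(1,\zeta_0)$ such that $\mathbb E\zeta\le C\zeta_0$. Sauer's lemma also allows $H=\min(n\ell,\log|\mathcal N|)$, so that $\rho H\le\zeta_0$. Using $d\log(2/\zeta)\le\ell$, we obtain

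$$\mathbb E\Lambda(\hat r)\le\tfrac32\inf_{\mathcal N}\Lambda+C\ell\left(a+\sqrt\rho+\rho\min\{n,\log(2|\mathcal N|)\}\right).\tag{4}$$

For (a), take $\mathcal N=R$, $\rho=1/m$ and $a=n/m$, and note that $m^{-1/2}\le n/m$.

For (b), put $b=\|\mathbf w\|_2/\|\mathbf w\|_1\ge m^{-1/2}\ge1/n$ and $\epsilon=d^{3/2}b\log(2m)$. The claim is trivial unless $n\ge4$ and $\epsilon\le1$, in which case $n\ge d$.

Start from the weights $\mathbf w/\|\mathbf w\|_1$ and delete the edges of weight above $2b^2$. At least half of the weight remains. Next set aside $2\lfloor n/4\rfloor$ vertices and delete their edges. A uniformly random choice keeps each edge with probability at least $1/6$, so some choice keeps a sixth of the remaining weight. After normalizing, we may take $\rho=24b^2$ and $a=12/\|\mathbf w\|_1$.

Let $\mu'$ be the empirical law of the features set aside. Let $\mathcal N$ be a maximal $\epsilon$-separated subset of $R$ in $L_1(\mu'\otimes\mu')$, and run weighted ERM over $\mathcal N$. Lemma 2(4), applied to $\mu'$, gives $\ell\rho\log(2|\mathcal N|)\le C\epsilon$.

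The two halves of the reserved features form a grid with $P_s\le4\,\mu'\otimes\mu'$. By Lemma 2(1), each $r\in R$ is within expected $L_1(P)$ distance $C\epsilon$ of $\mathcal N$. Hence $\mathbb E\inf_{\mathcal N}\Lambda\le\inf_R\Lambda+C\epsilon$. Applying (4) conditionally on the reserved features finishes the proof. ∎

## 6 Discussion

### 6.1 Complete Graphs

The logarithm in Theorem 1 requires both noise and infinite VC dimension. Suppose $r^*\in R$ and $n\ge6$. Run ERM on three vertex-disjoint copies of $K_{s,s}$, with $s=\lfloor n/6\rfloor$, and take the majority vote.

If $R$ has VC dimension $d_{\rm VC}$, the classical chaining bound for VC classes (Dudley 1978) gives

$$\mathbb E\sup_{r\in R}s^{-2}\sum_e\xi_er(z_e)\le C\sqrt{d_{\rm VC}}/s .$$

Each of the three minimizers therefore has $\mathbb EP_sg_{\hat r}\le C\sqrt{d_{\rm VC}}/s$. By Lemma 2(2), the vote has expected excess risk $O((d+\sqrt{d_{\rm VC}})/n)$. Without noise, $\xi=0$, and the bound is $O(d/n)$ whatever the VC dimension.

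### 6.2 Sparse Graphs

On sparse graphs, a good choice of weights cannot replace the net in Theorem 2(b).

**Example 1.** Let $\mu$ be uniform on $n^2$ points. Let $R$ consist of the constant $1$ and the indicators of all matchings on these points, so that its slice dimension is $2$. Take $\eta\equiv\frac12+\frac1{8\Delta}$ and any fixed $\mathbf p$, and put $\bar Y=\sum p_eY_e$.

The constant $1$ has empirical risk $1-\bar Y$. With probability at least $1/2$ the features are distinct. In that case Vizing's edge-coloring theorem gives a matching of empirical risk at most $\bar Y-\bar Y/(\Delta+1)$, which is strictly smaller whenever $\bar Y\le\eta$.

The centered variable $Z=\bar Y-\eta$ is independent of the features and satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By Hölder's inequality, $\Pr[Z\le0]\ge(\mathbb EZ^2)^2/(4\mathbb EZ^4)\ge1/12$. Every matching has excess risk at least $1/(8\Delta)$, so every weighted ERM over $R$ has expected excess risk at least $1/(192\Delta)$. On graphs of bounded degree this stays constant, whereas Theorem 2(b) gives $O(\log m/\sqrt m)$.

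## 7 Conclusion

Universal fast rates for networked data extend to every hypothesis set of finite slice dimension, with one logarithmic factor that no learner can avoid. The worst-case rate is determined up to absolute constants on complete graphs. On other regular graphs it is determined for each fixed $d$, and a factor of about $\sqrt d$ separates our bounds. We have not determined the rate on graphs with $\Delta\gg\sqrt m$.

## References

- Aden-Ali, I.; Høgsgaard, M. M.; Larsen, K. G.; and Zhivotovskiy, N. 2024. Majority-of-three: The simplest optimal learner? *COLT*.
- Asadi, A.; Abbe, E.; and Verdú, S. 2018. Chaining mutual information and tightening generalization bounds. *NeurIPS*.
- Biau, G., and Bleakley, K. 2006. Statistical inference on graphs. *Statistics & Decisions* 24.
- Cai, T. T., and Low, M. G. 2011. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.
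- Clémençon, S.; Lugosi, G.; and Vayatis, N. 2008. Ranking and empirical minimization of U-statistics. *Ann. Statist.* 36.
- Coregliano, L. N., and Malliaris, M. 2024. High-arity PAC learning via exchangeability. arXiv:2402.14294.
- Coregliano, L. N., and Malliaris, M. 2025. A packing lemma for VCN$_k$-dimension and learning high-dimensional data. arXiv:2505.15688.
- Dudley, R. M. 1978. Central limit theorems for empirical measures. *Ann. Probab.* 6.
- Haussler, D. 1995. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69.
- Holzman, R.; Moran, S.; and Shlimovich, A. 2026. Uniform laws of large numbers in product spaces. arXiv:2603.24493.
- Lepski, O.; Nemirovski, A.; and Spokoiny, V. 1999. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
- Liang, T.; Rakhlin, A.; and Sridharan, K. 2015. Learning with square loss: Localization through offset Rademacher complexity. *COLT*.
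- Livni, R., and Mansour, Y. 2019. Graph-based discriminators: Sample complexity and expressiveness. arXiv:1906.00264.
- Papa, G.; Bellet, A.; and Clémençon, S. 2016. On graph reconstruction via empirical risk minimization: Fast learning rates and scalability. *NIPS*.
- Wang, Y.; Wang, Y.; Liu, X.; and Pu, J. 2018. On the ERM principle with networked data. *AAAI*. arXiv:1711.04297.

## Appendix

Section A proves the hiding lemma. Section B proves the lemmas of Section 5.

## A Hiding a Tree

Put $N=56$ and $\gamma=1/(2N)$. Let $J$ be a large even integer, and set

$$\alpha=\gamma^{2J}/2,\qquad\delta=2^{-5J/4}.$$

The notation $o(\delta)$ refers to $J\to\infty$, uniformly in $K$ and the $m_k$.

### A.1 Terms and Their Costs

We expand the difference between $A_k$ and a decoy law into small differences of decoy laws.

**Definition 2 (terms).** Let $D$ be a decoy law, and let $j\ge J$ and $0\le v\le j/2$ be integers. A signed measure $S$ is a *$(j,v)$-term at $D$* if there is a *midpoint* $M$ such that $M\pm S$ are decoy laws and

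$$\|S\|\le\gamma^j,\qquad\|M-D\|\le\gamma^{2j-v}.$$

The term is *anchored* if, moreover, $D-j^{-3}M$ is a nonnegative multiple of a decoy law. It is *exact* if $M=D$. Exact terms are anchored.

An *expansion* is a finite sum $\sum_ic_iS_i$ of $(j_i,v_i)$-terms at $D$. It is anchored if all its terms are. Its *cost* is $\sum_i|c_i|\,\omega(j_i,v_i)$, where

$$\omega(j,v)=2^{-j}j^6(1+v)^3 .$$

The norm of an expansion is at most its cost. Decoy laws are closed under mixtures and tensor products, which gives three facts.

**(F1)** The $(j,v)$-terms at $D$ form a symmetric convex set. If $D'$ is a decoy law, tensoring with $D'$ maps them to $(j,v)$-terms at $D\otimes D'$.

**(F2)** If $M\pm S$ and $M'\pm S'$ are decoy laws, so are

$$M\otimes M'\pm S\otimes S'=\tfrac12(M+S)\otimes(M'\pm S')+\tfrac12(M-S)\otimes(M'\mp S').$$

**(F3)** If $S$ is an anchored $(j,v)$-term, then $j^{-3}S$ and $j^{-3}(M-D)$ are exact $(j,0)$-terms.

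To check (F3), write $D=\lambda M+(1-\lambda)M'$, with $\lambda=j^{-3}$ and $M'$ a decoy law. Then $D\pm\lambda S$, $D+\lambda(M-D)$ and $D-\lambda(M-D)=\lambda D+(1-\lambda)M'$ are mixtures of decoy laws.

**Lemma 5 (one core).** There is a decoy law $S_0$ on a single core such that $Q_{k,1}-S_0$ has an anchored expansion at $S_0$ of cost $o(\delta)$.

*Proof.* The measure $Q_{k,u}$ is a polynomial in $u$. For complex $u$ and $h=\alpha/\sqrt{m_k}$,

$$\|Q_{k,u}\|=\left(\frac{|1+uh|+|1-uh|}2\right)^{m_k}\le(1+|u|^2h^2)^{m_k/2}\le e^{\alpha^2|u|^2/2}.$$

Substitute $u=-2+(z+z^{-1})/2$. This gives a finite sum

$$Q_{k,u}=S_0+\sum_{i\ge1}(z^i+z^{-i})S_i,\qquad S_i=\frac1\pi\int_0^\pi Q_{k,-2+\cos\phi}\cos(i\phi)\,d\phi .$$

Since $1\pm\cos(i\phi)\ge0$, the measures $S_0$ and $S_0\pm S_i$, $i\ge1$, are decoy laws. On the circle $|z|=1/\alpha$ we have $|u|\le1/\alpha$, so Cauchy's estimate gives $\|S_i\|\le2\alpha^i\le\gamma^{2Ji}$. Thus $S_i$ is an exact $(2Ji,0)$-term.

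At $u=1$ we have $z+z^{-1}=6$, and so $0<z^i+z^{-i}\le6^i$. The cost is at most $\sum_i6^i\omega(2Ji,0)=O(J^62^{-2J})$. ∎

**Lemma 6 (products).** Let $S_1,\dots,S_r$, with $r\ge2$, be anchored terms of types $(j_q,v_q)$ at $D_1,\dots,D_r$. Then $\bigotimes_qS_q$ has an expansion at $\bigotimes_qD_q$ of cost at most $216\,r^6\prod_q\omega(j_q,v_q)$.

*Proof.* Assume that $j=j_1$ is the largest, and put

$$v=v_1,\qquad i=j_2+\dots+j_r,\qquad p=j_2\cdots j_r\ge i,\qquad g=i+j\le rj .$$

Suppose $v+2i\le g/2$. Apply (F3) to $S_2,\dots,S_r$, and then (F2). Since $2j-v=2g-(v+2i)$, the measure $p^{-3}\bigotimes S_q$ is a $(g,v+2i)$-term.

Otherwise $j\le g<2(v+2i)$. Applying (F3) to all factors shows that $(pj)^{-3}\bigotimes S_q$ is an exact $(g,0)$-term.

In both cases the cost is at most $8p^3\,2^{-g}g^6(1+v+2i)^3$. Since $1+v+2i\le3p(1+v)$, this is at most $216\,r^6\,\omega(j,v)\,2^{-i}p^6$. ∎

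The next lemma is the source of the contraction. It shows that a sum of $56$ copies of a term costs at most three times as much as one copy. For a fixed decoy law $D$, define

$$TS=\sum_{q=1}^ND^{\otimes(q-1)}\otimes S\otimes D^{\otimes(N-q)}.$$

**Lemma 7 (copies).** Let $J$ be large enough. If $S$ is an anchored $(j,v)$-term at $D$ with $j>J$, then $TS$ has an expansion at $D^{\otimes N}$ of cost at most $3\omega(j,v)$.

*Proof.* Define $M'$ and $S'$ by $M'\pm S'=(M\pm S)^{\otimes N}$. Both right-hand sides are decoy laws. Replacing one factor at a time gives $\|S'\|\le N\gamma^j\le\gamma^{j-1}$.

Only products with a positive even number of factors $S$ occur in $M'-M^{\otimes N}$. Hence

$$\|M'-D^{\otimes N}\|\le N^2\gamma^{2j}+N\gamma^{2j-v}=\tfrac14\gamma^{2j-2}+\tfrac12\gamma^{2j-v-1}\le\gamma^{2(j-1)-v'},$$

where $v'=\max(v-1,0)$. So $S'$ is a $(j-1,v')$-term, of cost at most $2\omega(j,v)$.

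Now expand the powers of $M\pm S=D+(M-D)\pm S$. The difference $S'-TS$ is a sum of at most $3^N$ tensor products of $D$, $M-D$ and $S$. Each has at least two factors other than $D$. By (F1)–(F3), each product multiplied by $j^{-3N}$ is an exact $(2j,0)$-term. Their total cost is at most $3^Nj^{3N}\omega(2j,0)$, which is at most $\omega(j,0)$ for all $j>J$ once $J$ is large. ∎

Lemmas 6 and 7 produce terms that need not be anchored. We repair this by moving the base point.

**Lemma 8 (anchoring).** Suppose that $A-\bar D$ has an expansion at $\bar D$ of cost $\kappa$. Then there is a decoy law $D'$ such that $A-D'$ has an anchored expansion at $D'$ of cost at most $2\kappa+\omega(3J/2,0)$.

*Proof.* By (F1), we may merge the terms so that there is at most one of each type, with midpoint $M_{j,v}$. Let

$$\tilde M=\bar D+\sum_{j,v}2j^{-3}(M_{j,v}-\bar D),\qquad D'=\tfrac12(\bar D+\tilde M).$$

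These are decoy laws, because $\sum_{j\ge J}(j/2+1)\,2j^{-3}\le1$ for large $J$.

If $S$ is the $(j,v)$-term of the expansion, then $S/2$ is a $(j,v)$-term at $D'$ with midpoint $M'=(M_{j,v}+\tilde M)/2$. It is anchored, since

$$D'-j^{-3}M'=\tfrac12\bar D+\tfrac14(\tilde M-2j^{-3}M_{j,v})+(\tfrac14-\tfrac12j^{-3})\tilde M .$$

Finally, the measures $D'\pm(\bar D-D')$ are $\bar D$ and $\tilde M$, and $\|\bar D-D'\|\le\gamma^{3J/2}$ because $2j-v\ge3J/2$. So $\bar D-D'$ is an exact $(3J/2,0)$-term at $D'$. ∎

### A.2 Proof of Lemma 1

We show by downward induction on $k$ that there is a decoy law $D_k$ such that $A_k-D_k$ has an anchored expansion at $D_k$ of cost at most $\delta$. The laws $D_k^-$ are chosen along the way. For $k=K$, the claim is Lemma 5.

Assume the claim for $k$. Write $D=D_k$ and $A_k-D=Z^{\rm lo}+Z^{\rm hi}$, where $Z^{\rm lo}$ collects the terms with $j=J$. Their coefficients have absolute sum at most $\delta2^JJ^{-6}\le J^{-3}$. By (F3) and convexity, $D\pm Z^{\rm lo}$ are decoy laws. Define the decoy law

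$$D_k^-=D-Z^{\rm lo}/6 .$$

Then $\|A_k-D_k^-\|\le7\delta/6\le1/16$, as the lemma requires.

If $k\ge1$, take $S_0$ from Lemma 5 at depth $k-1$ and expand (2) around $\bar D=S_0\otimes D^{\otimes N}$. Each child is on the chosen diagonal with probability $1/7$, so its average perturbation is

$$\tfrac17(Z^{\rm lo}+Z^{\rm hi})-\tfrac67\cdot\tfrac16Z^{\rm lo}=\tfrac17Z^{\rm hi}.$$

Consequently

$$A_{k-1}-\bar D=(Q_{k-1,1}-S_0)\otimes D^{\otimes N}+\tfrac17\,S_0\otimes TZ^{\rm hi}+Z',$$

where $Z'$ is an average of sums of at most $2^{N+1}$ tensor products, each containing at least two perturbations. Every perturbation has an anchored expansion of cost at most $\delta$.

By Lemmas 5, 7 and 6, the three summands have expansions at $\bar D$ of cost $o(\delta)$, at most $3\delta/7$, and $O(\delta^2)$, respectively. Since $\omega(3J/2,0)=o(\delta)$, Lemma 8 gives a decoy law $D_{k-1}$ and an anchored expansion of $A_{k-1}-D_{k-1}$ of cost at most

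$$\tfrac67\delta+o(\delta).$$

This is at most $\delta$ when $J$ is a sufficiently large absolute constant. ∎

## B Technical Proofs

We start from a one-variable inequality, proved by standard offset symmetrization (see Liang, Rakhlin, and Sridharan 2015).

**Lemma 9 (one variable).** Let $X_1,\dots,X_k$ be i.i.d. with law $\mu$, and let $\mathcal H$ have VC dimension at most $d$. Let $\lambda_i\in[0,1]$, $\psi:\mathcal X\to[0,1]$ and $0<\kappa\le1$. Put

$$W=\sup_{g\in\psi\mathcal H}\Big(\Big|\sum_i\lambda_i(g(X_i)-\mu g)\Big|-\kappa\sum_i\lambda_i\,\mu g\Big)_+ .$$

Then $\mathbb Ee^{\kappa W/3}\le3(e+2ek/d)^d$ and $\mathbb EW\le\frac{Cd}\kappa\log(e+k\,\mu\psi/d)$.

*Proof.* Introduce an independent sample $X'$, and write $g_i=g(X_i)$ and $g_i'=g(X_i')$. Then $W\le\mathbb E[W'\mid X]$, where $W'$ is the positive part of the supremum of

$$\sum_i\lambda_i\left(b(g_i-g_i')-\tfrac\kappa2(g_i+g_i')\right)$$

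over $g$ and $b\in\{1+\kappa/2,\,-1+\kappa/2\}$.

Swap each pair $X_i,X_i'$ at random. Since $|b|\le3/2$ and $(g_i-g_i')^2\le g_i+g_i'$, each such sum has exponential moment at most $1$ at parameter $\kappa/3$. Let $n_0$ count the points among the $2k$ at which $\psi>0$. Sauer's lemma bounds the conditional mean of $e^{\kappa W'/3}$ by $3(e+en_0/d)^d$.

Jensen's inequality now gives the first claim, and the second when $\psi$ is an indicator. In general, write $\psi=\int_0^1\mathbf 1_{\psi>u}\,du$ and use the concavity of the logarithm. ∎

*Proof of Lemma 2.* (1) Let $\mu_1,\mu_2$ be the empirical laws of the two sides of the grid. Then

$$P-4P_s=\mu\otimes(\mu-2\mu_2)+2(\mu-2\mu_1)\otimes\mu_2 .$$

Apply Lemma 9 with $\kappa=1/2$ to each slice, and average using the concavity of the logarithm.

(2) We follow the majority-of-three argument of Aden-Ali et al. (2024). Put $q=\mathbb Ef_1$ and $\epsilon=d/s+\zeta$. For $i\ge1$, let $B_i=\{2^{-i}<q\le2^{1-i}\}$ and $b_i=P(\varphi\mathbf 1_{B_i})$. Part (1), applied to $\varphi\mathbf 1_{B_i}$, gives

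$$2^{-i}b_i\le\mathbb EP(\varphi\mathbf 1_{B_i}f_1)\le C\epsilon\log(e+b_i/\epsilon).$$

Hence $b_i\le Ci2^i\epsilon$. The expected majority is at most $3q^2$ pointwise, and $\sum_i4^{-i}b_i\le C\epsilon$.

(3) We may assume $s\ge3$. Take three subgrids of side $\lfloor s/3\rfloor$ with disjoint rows and columns. On each, choose the first member of $\mathcal F$ that agrees with $F$, and let $\hat f$ be the majority vote. Conditionally on $F$, apply part (2) with $\zeta=0$ to the indicators of disagreement with $F$. This gives $\mathbb EP(\hat f\ne F)\le Cd/s$. The pairs $(\hat f,F)$ and $(\hat f,F')$ have the same law, so the triangle inequality proves the claim.

(4) As in Haussler (1995), we turn prediction into packing. Let $F$ be uniform on a finite $\epsilon$-separated set of size $M$. By part (3), $\Pr[F=F']\ge1/2$ for $s=\lceil Cd/\epsilon\rceil$. This probability equals the expected number of patterns of the set on the grid, divided by $M$. Sauer's lemma, applied to each row, gives $M\le2(e+es/d)^{sd}$. ∎

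*Proof of Lemma 3.* Split the vertices at random into left and right. Double the weights of the crossing edges and delete the others. The new weights have mean $\mathbf p$. By convexity it suffices to fix a split and bound

$$\mathbb E\sup_g\Big(\Big|\sum_{ij}p'_{ij}\big(g(X_i,X_j)-Pg\big)\Big|-\tfrac13\,qPg\Big)_+,$$

where $p'$ denotes the new weights and $q$ their sum. We use $i$ for left vertices, $j$ for right vertices, and $a_i,a_j$ for their new loads. Set $\kappa=1/24$ and

$$\bar g(y)=\int g(x,y)\,d\mu(x),\qquad u_j(y)=\sum_ip'_{ij}\big(g(X_i,y)-\bar g(y)\big).$$

The centered sum equals

$$\sum_ja_j(\bar g(X_j)-Pg)+\sum_ia_i(\bar g(X_i)-Pg)+\sum_j\big(u_j(X_j)-\mu u_j\big).\tag{5}$$

Apply Lemma 9 to each slice and average. Each of the first two sums in (5) is then at most $\kappa qPg+W$ in absolute value, where $W$ does not depend on $g$ and $\mathbb EW\le Ca\ell$.

Lemma 9 also gives

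$$|u_j(y)|\le\kappa a_j\bar g(y)+W_j(y),$$

where $W_j(y)$ depends only on the left features and $y$, and $\mathbb EW_j(y)\le C\rho\ell$. Summing over $j$ bounds the third sum by $3\kappa qPg$, plus a variable free of $g$ with mean at most $C\ell(a+\rho n)$. This proves the bound with $n$ in place of the minimum.

For the other bound, note that $\ell\ge\log n$. The exponential moment in Lemma 9 therefore gives $\mathbb E(W_j(y)-\tau)_+\le C\rho/n$ for a suitable $\tau=C\rho\ell$. Let $v_j$ be $u_j$ clipped to $[-\tau,\tau]$. Since

$$|u_j-v_j|\le\kappa a_j\bar g+(W_j-\tau)_+,$$

replacing $u_j$ by $v_j$ changes the third sum by at most $3\kappa qPg$, plus a variable free of $g$ with mean at most $C(a\ell+\rho)$.

Given the left features, the $v_j(X_j)$ are independent, and

$$\sum_j\mu v_j^2\le\tau\sum_j\mu|u_j|\le\tau(3qPg+W).$$

For $|\lambda|=\kappa/\tau$ we have $\mathbb E\exp(\lambda(v_j(X_j)-\mu v_j))\le\exp(\lambda^2\mu v_j^2)$. A union bound over $\mathcal F$ and the two signs gives

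$$\Big|\sum_j(v_j(X_j)-\mu v_j)\Big|\le\kappa(3qPg+W)+W'',\qquad\mathbb EW''\le C\tau\log(2|\mathcal F|),$$

with $W''$ free of $g$. The multiples of $qPg$ add up to $8\kappa=1/3$. ∎

*Proof of Lemma 4.* We chain with entropies, in the manner of Asadi, Abbe, and Verdú (2018). Write $\Xi(v)=\sum_ep_e\xi_ev(z_e)$. For a finitely valued random variable $U$ with Shannon entropy $\mathsf H(U)$, and fixed functions $v_u$,

$$\mathbb E\,\Xi(v_U)\le\sqrt{2\rho\,\mathsf H(U)\;\mathbb EP_{\mathbf p}v_U^2}.\tag{6}$$

Indeed, let $\pi$ be the law of $U$. Hoeffding's lemma gives

$$\mathbb E\sum_u\pi(u)\exp\big(\lambda\,\Xi(v_u)-\lambda^2\rho P_{\mathbf p}v_u^2/2\big)\le1 .$$

Keeping only $u=U$, applying Jensen's inequality and optimizing $\lambda$ yields (6).

Keep one hypothesis for each pattern on the edges, and let $F$ maximize $\Xi$ among them. Independently of $\xi$, draw nested grids of sides $s_k=d2^k$ for $0\le k\le k_0=\lfloor\log_2(1/\zeta)\rfloor$. Let $F_k$ be the restriction of $F$ to grid $k$. Put $M_k=\mathbb E[F\mid\text{grids},F_k]$ and $M_{-1}=0$.

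If $F'$ is the conditional copy of Lemma 2(3) for grid $k$, then

$$\mathbb EP_{\mathbf p}(F-M_k)^2=\tfrac12\mathbb EP_{\mathbf p}(F\ne F')\le C2^{-k}+\zeta\le C2^{-k}.$$

By orthogonality, also $\mathbb EP_{\mathbf p}(M_k-M_{k-1})^2\le C2^{-k}$. Apply (6), conditionally on the grids, to each $M_k-M_{k-1}$ and to $F-M_{k_0}$. With $H_k=\mathsf H(F_k\mid\text{grids})$, the Cauchy–Schwarz inequality gives

$$\mathbb E\,\Xi(F)\le C\sqrt\rho\,\Big(\sum_{k=0}^{k_0}\sqrt{2^{-k}H_k}+\sqrt{\zeta H}\Big).\tag{7}$$

Let $h(s,t)$ be the entropy of $F$ on the first $s$ rows and $t$ columns, given the grids. Entropy is subadditive over rows, conditioning reduces it, and the rows are exchangeable. So for $t'\ge t$,

$$h(s,t')-h(s,t)\le s\,\big(h(1,t')-h(1,t)\big).$$

Using this once for columns and once for rows, we get $H_k-H_{k-1}\le2s_k\big(h(1,s_k)-h(1,s_{k-1})\big)$. After multiplication by $2^{-k}$, these bounds telescope. Since $H_0\le d^2$, and $h(1,s_{k_0})\le d(k_0+1)$ by Sauer's lemma,

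$$\sum_{k=0}^{k_0}2^{-k}H_k\le2H_0+2\sum_{k=1}^{k_0}2^{-k}(H_k-H_{k-1})\le6d^2(k_0+1).$$

By the Cauchy–Schwarz inequality, the sum in (7) is at most $\sqrt6\,d(k_0+1)\le Cd\log(2/\zeta)$. ∎
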